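# When Do Probabilistic CP-Nets Compare Outcomes? A log log n Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a probabilistic CP-net with noise on every rule gives a non-vanishing probability of dominance to typical pairs of outcomes. For $n$ binary variables, the threshold is at indegree $\Theta(\log\log n)$. Below it, almost all pairs are incomparable. Above it, on every edge-maximal acyclic structure, almost all pairs have a dominance probability bounded away from zero, and the first few variables determine this probability up to a small error. With uniformly random rules, the expected proportion of comparable pairs tends to a constant between $2/3$ and $4/5$ that does not depend on the structure. It follows that dominance testing is easy on average above the threshold.

## 1 Introduction

A conditional preference network, or CP-net [Boutilier *et al.*, 2004], describes a partial order on outcomes through local rules. In a probabilistic CP-net, or PCP-net [Bigot *et al.*, 2013], these rules are drawn independently at random, so as to model noise or to summarise a population. The main query is the probability that one outcome dominates another.

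Earlier work studies how to compute this probability. We ask how large it is. On a tree with noisy rules, it decreases exponentially with the distance between the two outcomes, so the answer to almost every query is almost zero. How many parents must the variables have before the network compares a constant proportion of all pairs?

We show that the answer is $\Theta(\log\log n)$, so tables of polylogarithmic size are enough. Necessity is elementary. Our main result is sufficiency for *every* acyclic structure that is edge-maximal for its indegree, however deep or narrow it is and however its parents are shared. For a suitable structure we locate the threshold at $\log_2\log n+O(1)$.

Bigot *et al.* [2013] give a fixed-parameter algorithm for the probability of dominance on trees, and prove #P-hardness for acyclic structures. Cornelio *et al.* [2021] propose a tractable approximation and assess it experimentally. Dominance in random CP-nets is studied experimentally by Allen *et al.* [2017] and Laing *et al.* [2019]. We know of no earlier threshold for comparability, and of no earlier average-case guarantee for dominance testing on such structures. Johnston *et al.* [2023] prove reachability results for random games, where every player depends on all the others and cycles are available.

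Our construction inserts the flips of one variable at a time, as do Brafman and Domshlak [2003] and Boutilier *et al.* [2004]. Its analysis draws on two general ideas: duality for particle systems [Liggett, 1985], and the erosion of errors in noisy automata [Toom, 1980]. No result on these systems is used.

Section 2 fixes notation. Section 3 gives the elementary bound and treats complete structures. The threshold is proved in Section 4, and its algorithmic consequences are drawn in Section 5.

## 2 Background

We consider binary variables $X_1,\dots,X_n$. An *outcome* $o$ assigns a value $o[X]$ to each variable $X$, and $o[\le h]$ is its restriction to $X_1,\dots,X_h$. Logarithms are natural unless a base is shown.

**Conditional Preference Networks** The *structure* of a CP-net $N$ is a directed graph on the variables. We assume that it is acyclic and that the variables are numbered in a topological order. For each variable $X$ and each assignment $u$ to its parents $\mathsf{pa}(X)$, a *rule* orders the two values of $X$. We write $f_X(u)$ for the **less preferred** one.

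A *worsening flip* changes the value of one variable $X$ to $f_X(u)$, where $u$ is the current assignment to its parents. For $o\neq o'$, we write $o\succ_N o'$ if a sequence of such flips leads from $o$ to $o'$. Two outcomes are *comparable* if one dominates the other in this sense.

In an acyclic net, a worsening sequence never repeats an outcome [Boutilier *et al.*, 2004]. Its restriction to $X_1,\dots,X_h$, with repetitions removed, is a worsening sequence of the net on these variables. Conversely, a sequence on $X_1,\dots,X_{i-1}$ can be extended to $X=X_i$ by letting $X$ *adopt* the current value $f_X(u)$ wherever we choose. An adoption is a worsening flip, unless $X$ already has that value.

**Probabilistic CP-Nets** A PCP-net $\mathcal N$ consists of a structure and a distribution for each entry $f_X(u)$. Drawing all entries independently gives a random CP-net $N$. We write $p_{\mathcal N}(o\succ o')=\Pr(o\succ_N o')$.

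## 3 Noisy and Saturated PCP-Nets

**Definition 1** (noisy, uniform). *Let $0<\varepsilon\le 1/2$. A PCP-net is* $\varepsilon$-noisy *if every entry takes each of its two values with probability at least $\varepsilon$. It is* uniform *if it is $1/2$-noisy.*

From now on $\varepsilon$ is fixed. All constants, and the meaning of "large", depend on $\varepsilon$ only.

**Definition 2** (saturated, complete). *Let $d<n$. A structure is* $d$-saturated *if each $X_i$ has at least $\min(i-1,d)$ parents. It is* complete *if each $X_i$ has $i-1$ parents.*

Every edge-maximal acyclic graph of indegree at most $d$ is $d$-saturated. For $d=1$, these graphs are the rooted trees.

**Example 1.** *Make the structure complete on $X_1,\dots,X_d$. We obtain a $d$-saturated structure whether each later variable depends on the $d$ preceding ones, on the first $d$, or on $d$ earlier ones chosen at random.*

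**Definition 3** (comparability rate). *The* comparability rate *$\gamma(\mathcal N)$ is the probability that two independent, uniformly random outcomes are comparable in a CP-net drawn from $\mathcal N$.*

**A Local Obstruction** A variable that must change its value needs at least one rule allowing the change.

**Proposition 1.** *In every PCP-net,*
$$p_{\mathcal N}(o\succ o')\le \pi(o,o'):=\prod_{X:\,o[X]\ne o'[X]}\Big(1-\prod_u\Pr\big(f_X(u)=o[X]\big)\Big).$$
*If $\mathcal N$ is $\varepsilon$-noisy with indegree at most $d$, then $\gamma(\mathcal N)\le 2(1-\varepsilon^{2^d}/2)^n$. In particular, $\gamma(\mathcal N)\le 2e^{-\sqrt n/2}$ whenever $d\le\log_2\log n-\log_2\log(1/\varepsilon)-1$.*

*Proof.* The necessary conditions for different variables are independent, which gives the first bound. Each factor is at most $1-\varepsilon^{2^d}$, and two random outcomes differ on each variable independently with probability $1/2$. The factor $2$ accounts for the two directions. The last condition on $d$ gives $\varepsilon^{2^d}\ge n^{-1/2}$. □

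**Complete Structures** In a complete structure, each outcome of a sequence presents a different rule to the next variable. Sequences therefore tend to grow exponentially as variables are added.

Let $X_a$ be the first variable on which $o$ and $o'$ differ. For $i\ge a$, let $L_i$ be the largest number of outcomes in a worsening sequence from $o[\le i]$ to $o'[\le i]$, with $L_i=0$ if there is no such sequence.

**Proposition 2.** *There are constants $\rho\in(0,1)$ and $c_1,C_1>0$ such that, for every $\varepsilon$-noisy complete PCP-net on $r$ variables, all $o\ne o'$, all $a\le h\le r$ and all $\Lambda\ge1$:*

*(a) $\Pr(0<L_r\le\Lambda)\le 2\Lambda\rho^{r-a}$;*

*(b) $\Pr(L_h>0\text{ and }L_r=0)\le C_1\rho^{h-a}$;*

*(c) $\Pr(L_r>0)\ge c_1$.*

*Proof.* The variables before $X_a$ cannot flip, since the restriction to them would repeat an outcome. Hence $L_a\in\{0,2\}$ and $\Pr(L_a=2)\ge\varepsilon$. Also, $L_i=0$ implies $L_{i+1}=0$.

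Condition on the tables of $X_1,\dots,X_i$, suppose that $L_i=L\ge2$, and fix a longest sequence. The variable $X=X_{i+1}$ meets $L$ independent entries along it. If one of them is $o'[X]$, the sequence extends. Thus
$$\Pr(L_{i+1}=0)\le(1-\varepsilon)^L\le 1/(\varepsilon L).\tag{1}$$

Form $\lfloor L/2\rfloor\ge L/3$ disjoint pairs of consecutive entries. Let $Z$ count the pairs whose second entry is $o'[X]$ and whose first is not. If $Z\ge1$, adopting at these $2Z$ places gives $L_{i+1}\ge L+Z$. Each pair is counted independently with probability at least $\varepsilon^2$. With $g=\varepsilon^2/6$, this and the Chernoff bound give
$$\Pr(L_{i+1}>L)\ge\varepsilon^2,\qquad \Pr\big(L_{i+1}<(1+g)L\big)\le e^{-gL/4}.$$

Choose an integer $\ell\ge2$ such that $2e^{-gL/4}\le g/(2(1+g)L)$ for all $L\ge\ell$. Put $\theta=\varepsilon^2/2$ and define
$$\phi(0)=0,\qquad \phi(L)=2-\theta^{\ell-L}\ \ (2\le L\le\ell),\qquad \phi(L)=\ell/L\ \ (L\ge\ell).$$
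For $L\ge2$, the function $\phi$ is decreasing and $1/L\le\phi(L)\le2$. If $L<\ell$, then
$$\mathbb E\,\phi(L_{i+1})\le\varepsilon^2\phi(L+1)+2(1-\varepsilon^2)=\phi(L)-\theta^{\ell-L}.$$
If $L\ge\ell$, then
$$\mathbb E\,\phi(L_{i+1})\le\frac{\phi(L)}{1+g}+2e^{-gL/4}\le\frac{1+g/2}{1+g}\,\phi(L).$$
So the conditional expectation of $\phi(L_{i+1})$ is at most $\rho\,\phi(L_i)$, for a constant $\rho<1$. Therefore $\mathbb E\,\phi(L_i)\le2\rho^{i-a}$, and Markov's inequality gives (a).

Now sum (1) over $i\ge h$. Given the first $h$ tables, with $L_h>0$, we find that $L_r=0$ has probability at most $\phi(L_h)/(\varepsilon(1-\rho))$. Taking expectations gives (b).

For (c), choose an integer $\ell'\ge2$ with $\phi(\ell')\le\varepsilon(1-\rho)/2$. With probability at least $\varepsilon^{2\ell'+1}$, we have $L_a=2$ and $L_i$ increases at every step up to $h=\min(r,a+\ell')$. Then either $h=r$ or $L_h\ge\ell'$, so $L_r>0$ has conditional probability at least $1/2$. □

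## 4 The Threshold for Dominance

The argument above breaks down when a variable has only $d$ parents, because a long sequence may present the same few rules to it again and again. Moreover, $n$ can be doubly exponential in $d$, so each variable must fail with doubly exponentially small probability.

We use the first variables as a clock that divides time into exponentially many slots. We then try to keep every other variable moving in every slot. Random target values steer the parents of each variable towards rules that have not yet been met.

### 4.1 Construction

Fix an $\varepsilon$-noisy, $d$-saturated PCP-net and two outcomes $o,o'$. Put $r=\lfloor d/2\rfloor$ and $m=d-r$. There are three kinds of variables.

- The variables $X_1,\dots,X_r$ form the *clock*. Its structure is complete.
- The variables $X_{r+1},\dots,X_d$ are the *sources*. Each has the whole clock among its parents.
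- The remaining variables are *ordinary*. Each has at least $m$ parents outside the clock. We select $m$ of these and call them its *feeders*.

In this subsection and the next, the rules of the clock are fixed. We are given an integer $M\ge1$ and a worsening sequence from $o[\le r]$ to $o'[\le r]$ with at least $Mm$ flips. Cut it into *slots* $1,\dots,M$, each containing at least $m$ flips. An outcome on a boundary is listed in both slots. A *position* is an occurrence of an outcome in a slot.

For each non-clock variable $X$ and each slot $t$, draw an independent, uniformly random value $z_X(t)$ of $X$, called a *coin*.

We insert the non-clock variables in order. When $X$ is inserted, each position *shows* the value $f_X(u)$, where $u$ is its assignment to $\mathsf{pa}(X)$. A *run* is a maximal block of consecutive positions within one slot that show the same value. Let $\tau$ be the last position of the whole sequence that shows $o'[X]$. Its slot is called *terminal* for $X$.

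If $\tau$ does not exist, $X$ stays at $o[X]$. Otherwise $X$ starts at $o[X]$, adopts at $\tau$, and never moves afterwards. At a position before $\tau$, in slot $t$, it adopts exactly when

- **(R1)** the position shows $z_X(t)$; or
- **(R2)** the position lies in the first or second run of the slot, and that run is not the last of the slot.

Thus $X$ flips at most four times per slot. The construction *succeeds* if every non-clock variable flips at least once. In that case $\tau$ exists for each of them, and the result is a worsening sequence from $o$ to $o'$.

**Proposition 3.** *Let $\beta=\varepsilon^2/4$, and condition on the tables and coins of the variables before $X$.*

*(a) Suppose slot $t$ is not terminal for $X$. If $X$ flips in it, or if it has at least two runs, then $X$ ends it with value $z_X(t)$.*

*(b) If a slot has at least three runs, then $X$ flips in it.*

*(c) If a parent of $X$ flips in slot $t$, then $X$ flips in slot $t$ with probability at least $\beta$. This holds even if the coins $z_X(t')$, $t'\neq t$, are fixed.*

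*(d) Suppose that $t\ge2$ and a parent flips in slot $t-1$, or that $t=1$ and a parent flips in some slot. Then $X$ flips in slot $t$ with probability at least $\beta$.*

*Proof.* (a) Under either hypothesis the whole slot precedes $\tau$. With one run, a flip can only come from (R1). With two runs, $X$ adopts the first value, and then adopts the second if and only if it is $z_X(t)$. With more runs, $X$ adopts the second value and afterwards adopts only $z_X(t)$, which the second or third run shows.

(b) The second or third run shows $o'[X]$, so $\tau$ does not precede the second run. Hence $X$ adopts in both of the first two runs.

(c) Let the parent's flip lead from $u$ to $u'$. With probability at least $\varepsilon^2/2$, we have $f_X(u)\ne o'[X]$ and $f_X(u')=z_X(t)=o'[X]$. Then either (b) applies, or the slot has exactly two runs and $X$ adopts in both.

(d) Let $u$ be the assignment to the parents at the start of slot $t$. If $t\ge2$, then slot $t-1$ contains $u$ and some $u'\ne u$. With probability at least $\varepsilon^2/4$,
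$$f_X(u')=z_X(t-1)\ne o'[X]\quad\text{and}\quad f_X(u)=z_X(t)=o'[X].$$
Slot $t-1$ is then not terminal. By (a), $X$ ends it with the value opposite to $o'[X]$, so it flips at the start of slot $t$.

If $t=1$, some $u'\ne u$ occurs in the sequence. With probability at least $\varepsilon^2/2$, we have $f_X(u)=z_X(1)\ne o[X]$ and $f_X(u')=o'[X]$. Then $\tau$ exists and $X$ flips at the first position. □

### 4.2 Probability of Success

A flip of a parent of $X$ traverses an edge $\{u,u'\}$ of the cube of assignments to $\mathsf{pa}(X)$. Call this edge *sensitive* if $f_X(u)\ne f_X(u')$. We use two facts about such edges.

First, edges traversed by pairwise distinct parents form a forest, because a cycle in a cube uses each of its directions at least twice. Second, in a forest, the indicators of sensitivity stochastically dominate independent Bernoulli($\varepsilon$) variables. To see this, reveal the entries from the roots outwards.

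**Proposition 4.** *There is a constant $c_0>0$ such that, if $d$ is large and $M\le e^{c_0m/4}$, the construction fails with probability at most $2n\,2^{-M}$.*

*Proof.* Say that a variable is *idle* in a slot if it does not flip there. We trace idle slots back from a variable to its feeders. Usually they can all be passed to a single random feeder. This step must not increase our bound, since the structure may be very deep. Otherwise we pass them to all the feeders together, and pay for this with an exponentially unlikely event.

**Parameters.** Let $b=\lfloor m/16\rfloor$. Choose $0<c_0\le1/8$ so that, for large $m$, the number $\zeta=e^{-c_0m}$ satisfies
$$b(1-\varepsilon)^{b-1}\le\zeta^{18},\qquad 2(1-\varepsilon/2)^{\beta m/2}\le\zeta^{18}.$$
Put $\delta=(M+1)\zeta$ and $\kappa=1/(m(M+2))$. Since $M\le\zeta^{-1/4}$, we have $\delta\le\beta\kappa/(12M)$ for large $m$. Hence
$$(1+2\delta)^M\le1+\kappa,\qquad e\,\delta\,(1+2\delta)^M\le\beta\kappa/2.\tag{2}$$

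By Proposition 3(b), a slot in which $X$ is idle traverses at most one sensitive edge. This gives the following bound.

> **(∗)** Suppose that $b$ traversed edges are selected in each of $w$ slots, and that these $wb$ edges are distinct and form a forest. Then $X$ is idle in all $w$ slots with probability at most $\zeta^{18w}$, whatever its coins.

**The inductive claim.** For a non-clock variable $Y$, let $B_Y\subseteq\{1,\dots,M\}$ be its set of idle slots. Define
$$B_Y^0=B_Y,\qquad B_Y^s=\{t:\{t-s+1,\dots,t\}\subseteq B_Y\}\quad(1\le s\le M+1).$$
Thus $B_Y^0=B_Y^1$ and $B_Y^{M+1}=\emptyset$. Give the label $s$ the weight $K_s=1+(M+2-s)\kappa$, so that $1+\kappa\le K_s\le1+1/m$.

A *labelled set* $\sigma$ is a set of non-clock variables $Y$, each with a label $\sigma(Y)\in\{0,\dots,M+1\}$. Put
$$B(\sigma)=\bigcup_{Y\in\sigma}B_Y^{\sigma(Y)},\qquad K(\sigma)=\prod_{Y\in\sigma}K_{\sigma(Y)}.$$
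We write $\sigma+(Y,s)$ for the result of adding $Y$ with label $s$, keeping the smaller label if $Y$ is already present. This operation adds $B_Y^s$ to $B(\sigma)$ and multiplies $K(\sigma)$ by at most $K_s$.

Let $G_i$ be the event that each of $X_{r+1},\dots,X_{i-1}$ flips at least once.

> **Claim.** For every labelled set $\sigma$ within $\{X_{r+1},\dots,X_i\}$ and every set $T$ of slots,
> $$\Pr\big(G_i\text{ and }T\subseteq B(\sigma)\big)\le K(\sigma)\,2^{-|T|}.$$
> This remains true after fixing any collection of coins $z_Y(t)$ with $\sigma(Y)=0$ and $t\notin T$.

Take $T=\{1,\dots,M\}$ and let $\sigma$ consist of $X_i$ alone, with label $1$. The claim then says that $X_i$ is the first non-clock variable never to flip with probability at most $2\cdot2^{-M}$. Summing over $i$ gives the proposition.

We prove the claim by induction on $i$. For $i=r$ the set $\sigma$ is empty and the claim is trivial. If $X=X_i$ is not in $\sigma$, or has label $M+1$, the claim follows from the induction hypothesis, since $G_i\subseteq G_{i-1}$.

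Otherwise, let $s=\sigma(X)\le M$ and let $\sigma'$ be $\sigma$ without $X$. Put $T'=T\setminus B(\sigma')$. Let $\mathcal F$ denote the tables and coins of the variables before $X$. They determine $G_i$ and $T'$, and they are independent of the coins of $X$. Define
$$q=\Pr(T'\subseteq B_X^s\mid\mathcal F),\qquad \omega=K(\sigma')\,2^{-|T|}.$$
We must show that $\mathbb E[\mathbf 1_{G_i}\,q]\le K_s\,\omega$.

**Sources.** Suppose $X$ is a source. The clock never repeats an assignment, so its flips traverse distinct edges that form a forest. By (∗),
$$q\le\delta^{|T'|}\le\sum_{W\subseteq T}\delta^{|W|}\,\mathbf 1[T\setminus W\subseteq B(\sigma')].$$
The induction hypothesis and (2) give $\mathbb E[\mathbf 1_{G_i}q]\le(1+2\delta)^M\omega\le K_s\omega$.

**Ordinary variables: few active feeders.** Suppose $X$ is ordinary, and let $A$ be its set of feeders. Let $\alpha_k$ be the proportion of feeders $Y$ with $T'\subseteq B_Y^k$. This condition is equivalent to $T\subseteq B(\sigma'+(Y,k))$, so by induction
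$$\mathbb E[\mathbf 1_{G_i}\,\alpha_k]\le K_k\,\omega.\tag{3}$$

Let $U=T'$ if $s=0$, and $U=\bigcup_{t\in T'}\{t-s+1,\dots,t\}$ otherwise. Then $q$ is the conditional probability that $U\subseteq B_X$. None of the coins $z_X(t)$ with $t\in U$ has been fixed. Let $j$ be the number of feeders that flip in some slot of $U$, and put $R=q\cdot\mathbf 1[j>\beta m/2]$. We show that, on $G_i$,
$$q\le(1-\beta/2)\,\alpha_s+(\beta/2)\,\alpha_{s+1}+R.\tag{4}$$

If $U\not\subseteq\{1,\dots,M\}$, then $q=0$. Otherwise $\alpha_s=1-j/m$, and there are four cases.

- If $j>\beta m/2$, then $q=R$.
- If $1\le j\le\beta m/2$, Proposition 3(c) gives $q\le1-\beta\le(1-\beta/2)\alpha_s$.
- If $j=0$ and $\alpha_{s+1}=1$, the right-hand side of (4) is $1$.
- If $j=0$ and $\alpha_{s+1}<1$, then $s\ge1$, so no coin of $X$ has been fixed. For some $t\in T'$, either $t-s=0$ or a feeder flips in slot $t-s$. On $G_i$ every feeder flips in some slot, so in both cases Proposition 3(d) applies to the slot $t-s+1\in U$. Hence $q\le1-\beta\le(1-\beta/2)\alpha_s$.

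By (3), the first two terms of (4) contribute at most $(K_s-\beta\kappa/2)\,\omega$. It remains to show that $\mathbb E[\mathbf 1_{G_i}R]\le(\beta\kappa/2)\,\omega$.

**Ordinary variables: many active feeders.** Suppose $j>\beta m/2$. We bound $q$ in two ways.

For the first bound, select one flip within $U$ for each of the $j$ feeders. Their edges form a forest. Let $H$ be the number of sensitive ones, and condition on $f_X$, which also determines the terminal slot of $X$. If two sensitive edges lie in the same slot, then $X$ flips there. Otherwise, $U$ contains at least $H-1$ non-terminal slots with two or more runs. By Proposition 3(a), $X$ is idle in such a slot only if its coin equals its starting value, which depends on earlier coins only. Therefore
$$q\le\mathbb E[2^{1-H}\mid\mathcal F]\le2(1-\varepsilon/2)^j\le\zeta^{18}.\tag{5}$$

For the second bound, let $\sigma''$ be obtained from $\sigma'$ by adding every feeder with label $0$. Then $K(\sigma'')\le e\,K(\sigma')$. The set $W^*=T\setminus B(\sigma'')$ consists of the slots of $T'$ in which every feeder flips.

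Call $z_A(t)=(z_Y(t))_{Y\in A}$ the *address* of slot $t$. For a set $W$ of slots, call $t\in W$ *new* if its address is at Hamming distance more than $m/4$ from the addresses of all earlier slots of $W$. Let $\nu(W)$ be the number of new slots. Two addresses are within distance $m/4$ with probability at most $e^{-m/8}\le\zeta$, by Hoeffding's inequality. Revealing the addresses in order gives, for each fixed $W\subseteq T$,
$$\mathbb E\,\zeta^{\nu(W)}\le(\zeta+M\zeta)^{|W|}=\delta^{|W|}.\tag{6}$$

Each feeder has at most one terminal slot. So at most $16$ slots are terminal for more than $m/16$ feeders. Consider any other new slot $t$ of $W^*$. By Proposition 3(a), the feeders end this slot within distance $m/16$ of $z_A(t)$.

Take the last flip of each feeder in slot $t$, and select the $b$ latest of these flips. From the first selected flip to the end of the slot, only these $b$ feeders move. The endpoints of the selected edges, restricted to $A$, are therefore within distance $m/8$ of $z_A(t)$.

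The selected edges of one slot form a forest, and those of different new slots have no endpoint in common. So (∗) gives $q\le\zeta^{18(\nu(W^*)-16)}$. Using (5) when $\nu(W^*)\le17$ and this bound otherwise, we get $q\le\zeta^{1+\nu(W^*)}$. Consequently,
$$R\le\sum_{W\subseteq T}\zeta^{1+\nu(W)}\,\mathbf 1[T\setminus W\subseteq B(\sigma'')].$$

For each $W$, condition on the coins $z_Y(t)$ with $Y\in A$ and $t\in W$, which determine $\nu(W)$. These variables have label $0$ in $\sigma''$, and these slots lie outside $T\setminus W$. The induction hypothesis therefore applies to $\sigma''$ and $T\setminus W$. With (6) and (2), it yields
$$\mathbb E[\mathbf 1_{G_i}R]\le\sum_{W\subseteq T}\delta^{1+|W|}\,e\,2^{|W|}\,\omega=e\,\delta(1+2\delta)^M\omega\le(\beta\kappa/2)\,\omega.$$
This proves the claim. □

### 4.3 Main Result

For $h\ge a$, write $p_h(o\succ o')=\Pr(L_h>0)$. This is the probability of dominance in the net restricted to its first $h$ variables.

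**Theorem 1.** *There are constants $C,c>0$ with the following property. Let $n\ge16$ and $d\ge C\log\log n$, and let $\mathcal N$ be any $\varepsilon$-noisy, $d$-saturated PCP-net. Suppose that $o$ and $o'$ first differ on $X_a$, with $a\le d/4$. Then*
$$p_{\mathcal N}(o\succ o')\ge c,$$
*and, for every $h$ with $a\le h\le d/2$,*
$$0\le p_h(o\succ o')-p_{\mathcal N}(o\succ o')\le Ce^{-c(h-a)}.$$

*Proof.* Choose $0<\eta\le c_0/8$ with $e^{\eta}\rho^{1/4}<1$, and let $M=\lfloor e^{\eta d}\rfloor$. Take $C\ge2/\eta$ large. Then $d\ge C$ is large and $\log n\le e^{\eta d/2}$.

When $L_r>Mm$, run the construction on a longest sequence of the clock. By Propositions 2(a) and 4,
$$\Pr(L_r>0\text{ but no sequence from }o\text{ to }o'\text{ is produced})\le2Mm\rho^{r-a}+2n2^{-M}\le e^{-c_2d}\tag{7}$$
for a constant $c_2>0$.

Dominance implies $L_h>0$, so the difference in the statement is nonnegative. By Proposition 2(b) and (7), it is at most $C_1\rho^{h-a}+e^{-c_2d}$, which has the required form. Finally, Proposition 2(c) gives $p_{\mathcal N}(o\succ o')\ge c_1-e^{-c_2d}\ge c_1/2$. □

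The condition on $a$ excludes a proportion $2^{-\lfloor d/4\rfloor}$ of all pairs. Some condition of this kind is needed. If all variables after $X_d$ are leaves, and $o,o'$ differ on $k$ of these leaves only, then $p_{\mathcal N}(o\succ o')\le(1-\varepsilon)^k$.

**Example 2.** *Bigot* et al. *[2013] summarise a population by its rule frequencies, over the union of the individual structures. Consider three individuals. Two have opposite unconditional preferences on every variable, and the third has a $d$-saturated CP-net above the threshold. The summary is $1/3$-noisy, so for almost every pair it gives probability at least $c$ to both $o\succ o'$ and $o'\succ o$. Yet the first two individuals compare a proportion at most $2(3/4)^n$ of the pairs, and the third holds at most one direction. For almost every pair, the summary thus gives constant probability to a preference that nobody holds.*

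### 4.4 The Uniform Case

**Theorem 2.** *There is a constant $\gamma_\infty\in[2/3,\,4/5]$ such that $\gamma(\mathcal N)\to\gamma_\infty$ as $n\to\infty$, uniformly over all uniform, $d$-saturated PCP-nets with $d\ge C\log\log n$.*

*Proof.* Let $\gamma_h$ be the probability that two random outcomes are equal or comparable in the uniform complete net on $h$ variables. By restriction, $\gamma_h$ is nonincreasing, so it has a limit $\gamma_\infty$. By (7), applied in both directions,
$$|\gamma(\mathcal N)-\gamma_r|\le2^{-\lfloor d/4\rfloor}+2e^{-c_2d}.$$
Since $d\to\infty$, this proves convergence.

To bound $\gamma_\infty$, reveal the complete net and the two outcomes one variable at a time. At the first difference, the applicable rule selects a direction, say from $o$ to $o'$, and gives a sequence of two outcomes.

Consider extending a given sequence of $L$ outcomes to the next variable $X$. With probability $2^{-L-1}$ this is impossible: $o[X]\ne o'[X]$, and all $L$ entries equal $o[X]$. With probability $(L+1)2^{-L-1}$ the sequence extends but cannot be lengthened: $o[X]=o'[X]$, and no entry equal to $o[X]$ follows an opposite one. In all other cases we lengthen it.

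So, given that we reach length $L$, we get stuck at that length with probability $1/(2^{L+1}-L-1)$. This equals $1/5$ for $L=2$. For $L\ge3$ it is at most $\frac43 2^{-L-1}$, and these bounds sum to $1/6$. Hence $\gamma_\infty\ge\frac45\cdot\frac56=\frac23$.

As long as the length is $2$, our sequence is the only one between the two restricted outcomes. Getting stuck at length $2$ therefore implies incomparability, and $\gamma_\infty\le4/5$. □

### 4.5 Tightness Result

On some structures, the bound of Proposition 1 is exact up to a constant factor, with no upper limit on $n$.

**Theorem 3.** *There is a constant $c_3>0$ such that, for all large $d$ and all $n>d$, some $d$-saturated structure of indegree $d$ has the following property. Every $\varepsilon$-noisy PCP-net on it satisfies*
$$c_3\,\pi(o,o')\le p_{\mathcal N}(o\succ o')\le\pi(o,o')\qquad\text{whenever }o[X_1]\ne o'[X_1].$$

*Proof.* The structure starts with blocks $Q_1,\dots,Q_J$ of $r=\lfloor d/2\rfloor$ variables each, where $J\ge3$ is a constant chosen below. Each of these variables has the $d$ preceding variables as parents, or all of them if there are fewer. Next comes a block $Q^*$ of $d$ variables, each having as parents the last $d$ variables before $Q^*$. All remaining variables are leaves with parent set $Q^*$. If $n$ is too small for all the blocks, truncate the structure and restrict the sequence built below.

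Let $V=\lceil\rho^{-r/2}\rceil$. Consider a noisy complete net on $r$ variables and two given outcomes that differ on its first variable. By Proposition 2(a,c), with probability at least $c_1/2$ a worsening sequence of at least $2V$ outcomes leads from the first to the second.

Call a segment of a sequence a *$j$-cell* if $Q_j$ takes at least $V$ distinct values in it. With probability at least $c_1/2$, we have a sequence on $Q_1$ with the right endpoints and two disjoint $1$-cells.

Suppose we have a sequence on $Q_1,\dots,Q_j$ with the right endpoints and $k$ disjoint $j$-cells, where $2\le k\le2^d+1$. In each cell, select $V$ outcomes with distinct values on $Q_j$. At each of them, the applicable rules of $Q_{j+1}$ form a noisy complete net. Within one cell these $V$ nets are independent, since every variable of $Q_{j+1}$ has all of $Q_j$ among its parents.

In each cell but the last, try at every selected outcome to insert a sequence of at least $V$ outcomes, from the current value of $Q_{j+1}$ to its complement. For a given value at the start of the cell, at least $c_1V/4$ attempts succeed, except with probability $e^{-c_1V/16}$. In the last cell, try instead to reach $o'[Q_{j+1}]$. By Proposition 2(c), this fails with probability at most $(1-c_1)^V$.

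A union bound over the cells and the $2^r$ starting values shows that all of this works with probability $1-o(1)$ as $d\to\infty$. We obtain at least $kc_1V/8$ disjoint $(j+1)$-cells, and keep at most $2^d+1$ of them. Since $V$ is exponential in $d$, a constant $J$ gives $2^d+1$ disjoint $J$-cells.

Except with probability $2d(2^d+1)(1-\varepsilon)^V=o(1)$, every variable of $Q^*$ is shown both values in each of these cells. We can then lead $Q^*$ through all its $2^d$ assignments, and finally to $o'[Q^*]$.

All these events occur together with probability at least $c_1/4$. Each leaf now meets every one of its rules. The leaves therefore all reach their targets with conditional probability at least $\pi(o,o')$. □

On this structure, $\pi(o,o')$ is bounded away from zero once $2^d\ge\varepsilon^{-1}\log n$. Together with Proposition 1, this places its threshold at $\log_2\log n+O(1)$.

## 5 Average-Case Complexity of Dominance

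Dominance is NP-hard for acyclic CP-nets [Boutilier *et al.*, 2004]. Above the threshold, most instances are easy.

**Theorem 4.** *Under the hypotheses of Theorem 1, there is a randomised algorithm that, given $N$, $o$ and $o'$, runs in time polynomial in the size of $N$ and either decides $o\succ_N o'$ correctly or answers "unknown". If $N$ is drawn from $\mathcal N$, it answers "unknown" with probability at most $e^{-c_2d}$.*

*Proof.* Compute $L_r$ and a longest sequence by dynamic programming on the acyclic graph of the $2^r$ assignments to the clock. If $L_r=0$, answer "no". If $L_r>Mm$ and the construction succeeds, answer "yes". Otherwise answer "unknown", which has the stated probability by (7). The sequence built has at most $2^r+4nM$ flips. This is polynomial, because $M\le2^d$ and $N$ has at least $\max(n,2^d)$ rules. □

The probability of dominance can also be estimated without reading most of the network.

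**Theorem 5.** *There is a constant $C'$ with the following property. Assume the hypotheses of Theorem 1, and let $0<\xi<1$ satisfy $d\ge C'\log(2/\xi)$. Given $a$, one can estimate $p_{\mathcal N}(o\succ o')$ within additive error $\xi$, with probability at least $3/4$, using a number of operations and rule samples polynomial in $1/\xi$ and independent of $n$.*

*Proof.* Let $h=a+\lceil c^{-1}\log(2C/\xi)\rceil$, which is at most $d/2$ if $C'$ is large. By Theorem 1, it suffices to estimate $p_h(o\succ o')$ within $\xi/2$. This takes $O(\xi^{-2})$ samples of the restricted net. The variables before $X_a$ cannot move, so each sample is decided by a search over $2^{h-a+1}$ assignments. □

## 6 Conclusion

Noisy PCP-nets on edge-maximal structures pass from comparing almost no pairs to comparing a constant proportion of them at indegree $\Theta(\log\log n)$. Above this threshold, dominance is nearly always decided by the first few variables, and the rest of the structure has almost no effect on its probability.

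Several questions remain open. We have not optimised the constant $C$ of Theorem 1, and we do not know whether the leading constant of the threshold varies between saturated structures. The value of $\gamma_\infty$ is only bounded. Finally, our model fixes the structure and draws the rules. It would be interesting to extend the analysis to the model of Allen *et al.* [2017], which draws both, and to variables with larger domains.
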